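\documentclass[12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\title{\Large\bf Conflicting phylogenies force Dirichlet splits: a stable classification of tree-factorized models for microbiome data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Phylogenetic models for microbiome data often assume that a random composition splits independently at the nodes of a tree, although the tree is uncertain. We determine which compositions with positive means have this property on several trees. For binary trees, they are exactly those that split independently on the strict consensus tree and have a Dirichlet split, possibly degenerate, at each unresolved node. This follows from a classification of the compositions that are neutral for an arbitrary family of sets, with no assumption on densities or zeros. The classification is stable: if each neutrality holds up to Wasserstein error $\epsilon$, the composition is within $Cp^{-2}\epsilon^{1/56}$ of an exact solution, where $p$ is the smallest mean proportion and $C$ is an absolute constant. We also answer a question of Tang, Ma and Nicolae on model selection. On a fixed binary tree whose taxa are all observed, penalized likelihood can be maximized over their intermediate models to additive error $\epsilon$, in time polynomial in the number of reads and $1/\epsilon$.
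\end{abstract}

\section{Introduction}

A microbiome sample is summarized by its read counts on operational taxonomic units (OTUs), which are related by a phylogenetic tree. The Dirichlet-tree multinomial (DTM) model [\cite{Dennis}, \cite{WZ}] divides the reads recursively along this tree, using an independent random split at each internal node. It contains the Dirichlet-multinomial (DM) model and gives every node its own dispersion. \cite{TMN} used the resulting factorization of the likelihood to obtain asymptotically independent p-values at the nodes, and built the PhyloScan test on that independence.

The tree is itself an estimate. Different pipelines resolve branches differently, and the root is often placed by convention. One would therefore like a flexible model, perhaps with nonparametric or zero-inflated splits, that factorizes on every plausible tree. We show that there is no such flexibility where the trees disagree, even if the factorization is only approximate.

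Independence of splits is the neutrality of \cite{CM}, and several particular lists of neutralities are known to characterize the Dirichlet distribution. \cite{DR} and \cite{Fabius} used the complements of single coordinates. \cite{JM} used a nested sequence with one additional condition. \cite{GH} used the rows and columns of a two-way table, assuming a density. \cite{BW07,BW09} developed the formulation by partitions and a moment method that needs no density. The closest result to ours is that of \cite{SW}, who obtain the Dirichlet distribution from suitable pairs of partitions. Further references and versions for graphical models are given by \cite{DKWZ}.

These results concern exact neutralities that force the whole vector to be Dirichlet. We treat every list of neutralities, describe all of its solutions, and prove that approximate solutions are close to exact ones. The error is polynomial, with an exponent that depends on neither the list nor the number of OTUs. We are not aware of an earlier stability theorem for neutrality, even with three categories.

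Repeated use of a three-category theorem would make the exponent deteriorate with the number of OTUs. We instead regard each neutrality as invariance under a random linear map, and study products of these maps through one or two moving particles. Such particle arguments go back to \cite{KMP}, and Dirichlet limits of random matrix products appear in \cite{CL}. We then show that successive reads track a P\'olya urn, by a quantitative argument in the spirit of Johnson's sufficientness theorem [\cite{Zabell}]. The tree that describes the solutions comes from the theory of modular decomposition [\cite{Gallai}, \cite{CHM}].

Section~\ref{sec:neutral} reviews neutrality. Section~\ref{sec:main} states the classification and its stable version. Section~\ref{sec:app} applies them to phylogenetic models and treats selection between DM and DTM. Section~\ref{sec:disc} discusses limitations. The main proofs are in the appendix.

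\section{Dirichlet-tree multinomial and neutrality}\label{sec:neutral}

Let $\Omega=\{1,\dots,K\}$ index the OTUs. A \emph{composition} is a random vector $q$ with nonnegative entries that sum to one. Given $q$, the count vector $x$ is multinomial. For $B\subset\Omega$, write $q_B=(q_i)_{i\in B}$ and $q(B)=\sum_{i\in B}q_i$. Our only standing assumption on $q$ is
\[
p=\min_i\pi_i>0,\qquad\text{where }\pi=Eq .
\]
In particular $K\le 1/p$. The entries of $q$ may vanish with positive probability.

A nonempty set $B$ is \emph{neutral} if, conditionally on $q(B)>0$, the subcomposition $q_B/q(B)$ is independent of $q_{B^c}$. The counts $x_B$ then depend on the other counts only through $x(B)$, at every sequencing depth.

We identify each node of a rooted tree on $\Omega$ with its clade, the set of OTUs below it. Each internal node has at least two children. We say that $q$ \emph{factorizes} on the tree if it can be generated by dividing the mass of each internal node among its children according to independent random probability vectors, called \emph{splits}. The splits may have any distribution, and DTM is the case of Dirichlet splits. Factorization is equivalent to neutrality of all clades, which is also a special case of Theorem~\ref{thm:exact} below.

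The Dirichlet law with mean $\mu$ and precision $\nu$ has parameter $\nu\mu$. Throughout, \emph{Dirichlet} includes the two limits: $\nu=\infty$ is the point mass at $\mu$, and $\nu=0$ gives probability $\mu_i$ to the vertex $e_i$.

To measure departure from neutrality, let $Y_B$ have the size-biased law
\[
E\phi(Y_B)=\frac{E\big[q(B)\,\phi\big(q_B/q(B)\big)\big]}{\pi(B)},
\]
where the integrand is zero if $q(B)=0$. Then $EY_B=\pi_B/\pi(B)$. Define a random linear map, which always uses a fresh independent copy of $Y_B$, and the \emph{defect} of $B$ by
\[
R_Bu=\big(u(B)Y_B,\ u_{B^c}\big),\qquad \delta(B)=W(q,R_Bq).
\]
Here $W(X,X')$ is the infimum of $E\|X-X'\|$ over couplings, and $\|\cdot\|$ is always the $\ell_1$ norm. The set $B$ is neutral exactly when $\delta(B)=0$. By (\ref{eq:six}) below, $\delta(B)$ is within a factor of six of the distance from $q$ to the compositions for which $B$ is neutral.

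\section{Classification of neutral compositions}\label{sec:main}

\subsection{Tree formulation}

Two sets \emph{overlap} if they intersect and neither contains the other. Let $\F$ be any family of nonempty subsets of $\Omega$. Join two members when they overlap, and let $\C$ be a connected component of this graph. The \emph{support} of $\C$ is the union of its members. The \emph{cells} of $\C$ are the classes of points in the support that belong to exactly the same members of $\C$. If $\C$ has at least two members, it has at least three cells, and we call its support \emph{marked}.

Let $\T(\F)$ consist of $\Omega$, the singletons, and the supports and cells of all components.

\begin{lem}\label{lem:tree}
The sets in $\T(\F)$ are the clades of a rooted tree. The children of a marked support are the cells of its component.
\end{lem}

For example, let $\F$ consist of the clades of $(((1,2),3),(4,5))$ and of $((1,(2,3)),(4,5))$. Only $\{1,2\}$ and $\{2,3\}$ overlap. Thus $\T(\F)$ is $((1,2,3),(4,5))$, and $\{1,2,3\}$ is marked.

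\subsection{Exact and approximate neutrality}

\begin{thm}\label{thm:exact}
Let $q$ have positive means. Every member of $\F$ is neutral if and only if $q$ factorizes on $\T(\F)$ with a Dirichlet split at every marked node.
\end{thm}

For an arbitrary $q$ with positive means, we construct a composition $q^{\F}$ of this form. At an unmarked internal node $A$, use the law of the child totals of $Y_A$ as the split. At a marked node, replace this vector $S$ of totals by the Dirichlet vector with the same mean and the same value of $E\sum_{i\ne j}S_iS_j$. Take all splits to be independent.

\begin{thm}\label{thm:stable}
There is an absolute constant $C$ with the following property. If $q$ has smallest mean $p>0$, if $0<\epsilon\le1/2$, and if $\delta(B)\le\epsilon$ for all $B\in\F$, then
\[
W(q,q^{\F})\le C\,p^{-2}\epsilon^{1/56}.
\]
\end{thm}

Both theorems are proved in the appendix. Two examples with $\F=\{\{1,2\},\{2,3\}\}$ limit the possible improvements.

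First, some dependence on $p$ is necessary. Let $X$ be uniform on $\{1/4,3/4\}$ and put $q=((1-p)X,\,p,\,(1-p)(1-X))$. Both defects are $O(p)$. As $p\to0$, however, $q$ converges to $(X,0,1-X)$, which is not a limit of Dirichlet vectors.

Second, the exponent cannot exceed $1/2$. Let $q$ be a uniform vertex with probability $1-t$, and the midpoint of a uniform edge with probability $t$. Resampling either set changes the law by $O(t^2)$ in total variation. The Lipschitz functions $\sum_{i<j}q_i^2q_j^2$ and $\sum_{i<j}q_iq_j$ have means $t/16$ and $t/4$. A Dirichlet law at distance $o(t)$ would have $\nu\to0$, and the ratio of its two means would tend to $1/6$ rather than $1/4$.

\section{Application to phylogenetic models}\label{sec:app}

\subsection{Cross-tree comparison}

The \emph{strict consensus} of several rooted trees consists of their common clades.

\begin{cor}\label{cor:consensus}
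A composition with positive means factorizes on each of the binary trees $\T_1,\dots,\T_r$ if and only if it factorizes on their strict consensus with a Dirichlet split at every node having at least three children. If, for each $j$, it is within distance $\epsilon$ of a composition that factorizes on $\T_j$, then it is within $Cp^{-2}\epsilon^{1/56}$ of a composition of this consensus form.
\end{cor}

Two binary trees with no common clade other than $\Omega$ and the singletons therefore force the DM model. So does factorization under every rooting of one unrooted binary tree, because rooting on the edge next to leaf $i$ removes every nontrivial clade that contains $i$. Zero-inflation gives no additional freedom at an unresolved node. Its split can have zeros only when all of its mass goes to one child.

Taking $\F$ to be the family of all neutral sets in Theorem~\ref{thm:exact} shows which tree a composition itself determines.

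\begin{cor}
Every composition with positive means has a rooted tree with marked nodes such that its neutral sets are exactly the nodes and the nonempty unions of children of a marked node. It factorizes on this tree, with Dirichlet splits at the marked nodes.
\end{cor}

\subsection{Characterizing the Dirichlet distribution}

\begin{cor}\label{cor:dir}
Let $K\ge3$, and remove $\Omega$ and the singletons from $\F$. Neutrality for $\F$ forces a composition with positive means to be Dirichlet if and only if the overlap graph of $\F$ is connected, $\F$ covers $\Omega$, and any two OTUs are separated by some member of $\F$.
\end{cor}

The sufficiency extends to a random probability measure $P$ on any measurable space. Say that two sets overlap if their intersection and both differences have positive measure under $\pi=EP$. Call $B$ neutral if it is neutral for the vector of masses of every finite partition that refines $\{B,B^c\}$.

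\begin{cor}\label{cor:dp}
Suppose that a countable family of at least two neutral sets covers the space, generates its $\sigma$-field, and has a connected overlap graph. Then $P$ is a Dirichlet process with precision in $[0,\infty]$.
\end{cor}

\subsection{Between DM and DTM}

Fix a binary tree. Parametrize DTM by numbers $\alpha_c>0$ on the non-root nodes, so that a node $A$ with children $c,c'$ has a $\mathrm{Beta}(\alpha_c,\alpha_{c'})$ split with precision $\nu_A=\alpha_c+\alpha_{c'}$. \cite{TMN} proposed imposing the \emph{tie} $\nu_A=\alpha_A$ on a chosen set of non-root internal nodes. Imposing all ties gives DM, and imposing none gives DTM.

A tie joins a node to its parent. Call a maximal set of internal nodes joined in this way a \emph{group}. The ties say that each group acts as a single Dirichlet split [\cite{Dennis}]. Replace each group by a caterpillar whose first pair comes from opposite sides of the group's top node. The new tree shares exactly the untied clades with the old one. By Corollary~\ref{cor:consensus}, the intermediate models are thus precisely the submodels of DTM obtained by requiring factorization on a second binary tree.

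Tang, Ma and Nicolae asked when a greedy algorithm or dynamic programming is guaranteed to find the best of these exponentially many models. For AIC, BIC and any other constant penalty, dynamic programming does so to arbitrary accuracy.

\begin{thm}\label{thm:dp}
Consider a fixed binary tree and data with $m$ reads in total, in which every OTU is observed. Score a model and its parameters by the log-likelihood minus a penalty $\gamma\ge0$ per untied non-root internal node. For $0<\epsilon<1$, a dynamic program finds a model and parameters whose score is within $\epsilon$ of the supremum. The number of arithmetic operations, logarithms and exponentials that it uses is polynomial in $m$ and $1/\epsilon$.
\end{thm}

\section{Discussion}\label{sec:disc}

Splits can be arbitrary at resolved nodes of the consensus tree, but each region of disagreement has only one dispersion parameter. Evidence of unequal dispersions, such as the rejection of DM on the American Gut data by \cite{TMN}, is therefore also evidence that the choice of tree matters for the factorization.

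Our results concern the factorization itself. We do not claim that it is necessary for the asymptotic independence of any particular node statistics, which may need only conditions on covariances. The constants in Theorems~\ref{thm:stable} and~\ref{thm:dp} are not intended for numerical use. The best stability exponent lies between $1/56$ and $1/2$, and we have not determined it.

\appendix
\section*{Appendix}

The letter $C$ denotes absolute constants whose values may change.

\subsection*{A1. Proof of Lemma~\ref{lem:tree}}

We first collect the combinatorial facts that will be needed.

\begin{lem}\label{lem:comb}
Let $\C$ have a connected overlap graph, support $U$ and $k$ cells.
\begin{enumerate}
\item[(a)] A set that overlaps no member of $\C$ contains $U$, is disjoint from $U$, or lies within a cell.
\item[(b)] Some connected subfamily of at most $k$ members has the same support and cells.
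\item[(c)] Suppose $|\C|\ge2$. Join the unordered pairs of distinct cells $\{i,l\}$ and $\{j,l\}$ whenever a member of $\C$ contains $i$ and $j$ but not $l$. This graph on pairs is connected.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Call the set $D$. If $D$ contains a member $B$, and a member $B'$ overlaps $B$, then $B'$ meets $D$ and cannot contain it. Hence $B'\subset D$, and connectivity gives $U\subset D$. If $D$ contains no member, each member either contains $D$ or misses it, which gives the other two cases.

(b) This is trivial for one member. Otherwise start with a subfamily $\D$ of two overlapping sets, which has three cells. If some member of $\C$ is not a union of cells of $\D$, connectivity provides such a member $B'$ that overlaps a member which is a union of cells. Then $B'$ falls into none of the cases in (a) for $\D$, so it overlaps a member of $\D$. Adding it preserves connectivity and increases the number of cells. Repeat until no such member remains.

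(c) Color each pair by its connected component. For $A\in\C$ and a cell $l$ outside $A$, all pairs $\{i,l\}$ with $i\subset A$ have one color $\chi(A,l)$. Every pair arises in this way. If $A$ and $B$ intersect and both miss $l$, then $\chi(A,l)=\chi(B,l)$.

If $A$ and $B$ overlap, with cells $i\subset A\setminus B$ and $l\subset B\setminus A$, then $\chi(A,l)=\chi(B,i)$. This color is independent of $i$ and $l$, and we assign it to the edge $AB$ of the overlap graph. Every $\chi(A,l)$ is an edge color, as is seen by following a path from $A$ until it first reaches a member containing $l$.

It remains to compare adjacent edges $AB$ and $AB'$. If $B\setminus A$ and $B'\setminus A$ share a cell, their colors agree. Otherwise take $l\subset B\setminus A$ and $l'\subset B'\setminus A$. Then $\chi(A,l)=\chi(B',l)$ and $\chi(A,l')=\chi(B,l')$, and both are the color of $\{l,l'\}$.
\end{proof}

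Now let $\C$ and $\C'$ be distinct components with intersecting supports $U$ and $U'$. Apply (a) to the members of $\C'$. If each contains $U$ or misses it, then $U$ lies in a cell of $\C'$. Otherwise some member of $\C'$ lies in a cell $a$ of $\C$ and differs from $U$. Any member overlapping it meets $a$ and does not contain $U$, so has the same property. Hence $U'\subset a$. Thus one support always lies in a cell of the other component, which proves Lemma~\ref{lem:tree}. It also shows that no node of $\T(\F)$ overlaps a member of $\F$.

\subsection*{A2. Proof of Theorem~\ref{thm:stable}}

For integrable nonnegative random vectors, let
\[
d(X,X')=\sup_f|Ef(X)-Ef(X')|,
\]
where $f$ ranges over the $1$-Lipschitz functions on $\mathbb{R}_+^\Omega$ with $f(cu)=cf(u)$ for $c\ge0$. A $1$-Lipschitz function $\phi$ on a simplex can be shifted so that $|\phi|\le1$. The function
\begin{equation}\label{eq:ext}
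f(u)=u(B)\,\phi\big(u_B/u(B)\big)
\end{equation}
is then homogeneous and $3$-Lipschitz. By Kantorovich duality, $d\le W\le3d$ for compositions.

If $B$ is neutral for a composition $z$, then
\begin{equation}\label{eq:six}
\delta(B)\le6W(q,z).
\end{equation}
Indeed, let $Y'$ have the law of the subcomposition of $z$ on $B$. By (\ref{eq:ext}), $\pi(B)W(Y_B,Y')\le4W(q,z)$. Resampling with $Y'$ preserves the law of $z$ and does not increase distances, so it moves $q$ by at most $2W(q,z)$. Adding the two bounds gives (\ref{eq:six}).

We will use a consequence of the commute time identity [\cite{LP}, Chapter 10]. Suppose that a finite chain $P$ is reversible for a positive probability vector $\mu$. The expected time to reach the end of a path from its start is then at most
\begin{equation}\label{eq:hit}
\sum_{(u,v)\text{ on the path}}\frac1{\mu(u)P(u,v)}.
\end{equation}

\subsubsection*{Supports and cells are almost neutral}

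\begin{lem}\label{lem:cells}
Let $\C$ have a connected overlap graph, and let $\delta(B)\le\epsilon\le1/2$ for all $B\in\C$. Then its support and each of its cells have defect at most $Cp^{-7}\epsilon\log(1/\epsilon)$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:comb}(b), we may assume $r=|\C|\le K\le1/p$. Put
\[
t=\lceil4p^{-6}\rceil\,\lceil\log_2(1/\epsilon)\rceil .
\]
A hitting time whose mean is at most $2p^{-6}$ from every state exceeds $t$ with probability at most $\epsilon$, by Markov's inequality on successive blocks of time.

\medskip\noindent\emph{The support $U$.}
Let $L_1,\dots,L_t$ be independent copies of $R_B$ with $B$ uniform on $\C$, and let $L=L_t\cdots L_1$. These matrices are column-stochastic, so they do not increase distances. Telescoping gives $W(q,Lq)\le t\epsilon$. They fix the coordinates outside $U$ and keep the mass of $U$ within $U$.

Fix $i_0\in U$ and set $z=(q(U)Le_{i_0},q_{U^c})$, for which $U$ is neutral. Given the matrices, start particles at $i\in U$ and at $i_0$, and move each according to the column at its position. When both lie in the selected set, their columns agree, and we move them together from then on. Thus $E\|Le_i-Le_{i_0}\|$ is at most twice the probability that they have not joined by time $t$.

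Before they join, at most one particle moves at each step, and unconditionally it is redrawn from $\pi(\cdot\mid B)$. Their joining time is therefore stochastically at most the hitting time of the diagonal in the following chain on $U\times U$: choose $B$ uniformly, and independently redraw each particle in $B$ from $\pi(\cdot\mid B)$. This chain is reversible for $\pi(\cdot\mid U)^{\otimes2}$, whose masses are at least $p^2$. One particle can reach the other in at most $K$ steps, each of probability at least $p^2/r$. By (\ref{eq:hit}), the mean time is at most $Kr/p^4\le p^{-6}$.

Hence $E\|Lq-z\|\le2\epsilon$, and (\ref{eq:six}) gives $\delta(U)\le6(t+2)\epsilon$.

\medskip\noindent\emph{A cell $a$.}
We need maps that preserve the direction of $q_a$. With a fresh independent copy $q'$ of $q$, define
\[
R'_Bu=\frac1{\pi(B)}\big(q'(B)\,u_B,\ u(B)\,q'_{B^c}\big).
\]
For homogeneous $f$,
\[
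Ef(R'_Bq)=E\Big[\frac{q(B)}{\pi(B)}\,f\Big(q'(B)\frac{q_B}{q(B)},\ q'_{B^c}\Big)\Big]=Ef(R_Bq).
\]
Thus $d(q,R'_Bq)\le\epsilon$.

Now form each $L_s$ by choosing $B$ uniformly from $\C$, using $R'_B$ if $a\subset B$, and using $R_B$ otherwise. The nonnegative matrix $Q=EL_1$ satisfies $Q\pi=\pi$, so all its powers have column sums at most $1/p$. If $f$ is admissible in the definition of $d$, then $u\mapsto Ef(L_t\cdots L_su)$ is homogeneous and $(1/p)$-Lipschitz. Telescoping gives $d(q,Lq)\le t\epsilon/p$.

The matrix $P(i,j)=Q_{ij}\pi_j/\pi_i$ is stochastic, and
\begin{equation}\label{eq:absorb}
E\|L(0,q_{a^c})\|=\sum_i\pi_iP^t(i,a^c).
\end{equation}
The chain $P$ chooses $B$ uniformly. If $B$ misses $a$, a particle inside $B$ is redrawn from $\pi(\cdot\mid B)$. If $B$ contains $a$, a particle \emph{outside} $B$ is redrawn from $\pi(\cdot\mid B)$. In all other cases the particle stays, so $a$ is absorbing.

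Let $I$ be the intersection of the members containing $a$. From outside $I$, the next step enters $a$ with probability at least $p/r\ge p^2$. A point $i\in I\setminus a$ belongs to some member that misses $a$. Among the members that miss $a$, consider those reachable from this one by successive intersections. If they all lay in $I$, they would overlap none of the remaining members, contradicting connectivity. They therefore give a path of at most $K$ steps from $i$ out of $I$.

Until it leaves $I$, our chain agrees with the chain that ignores members containing $a$, which is reversible for $\pi$. By (\ref{eq:hit}), the mean exit time from $i$ is at most $Kr/p^2\le p^{-4}$. The mean absorption time is consequently at most $(p^{-4}+1)p^{-2}\le2p^{-6}$, and (\ref{eq:absorb}) is at most $\epsilon$.

Set $z=L(q_a,0)$. We have shown that $d(q,z)\le(t/p+1)\epsilon$. By induction on the number of maps, $z=(cq_a,q(a)v)$, where the scalar $c$ and the vector $v$ depend only on the maps. For homogeneous $f$, it follows that
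\[
Ef(z)=\pi(a)\,Ef(cY_a,v)=Ef(R_az).
\]
Since $R_a$ does not increase $d$, we obtain $\delta(a)\le3d(q,R_aq)\le6d(q,z)$.
\end{proof}

\subsubsection*{Cell proportions are almost Dirichlet}

\begin{lem}\label{lem:urn}
Let $S$ be a composition on $k\ge3$ points with means at least $p$. Let $\C$ be a connected family of at most $k$ sets whose cells are these $k$ points. Suppose that each $B\in\C$ is neutral for some composition $S^B$ with $W(S,S^B)\le\epsilon$. If $S^*$ is Dirichlet and matches $ES$ and $E\sum_{i\ne j}S_iS_j$, then
\[
W(S,S^*)\le Cp^{-1/2}\epsilon^{1/56}.
\]
\end{lem}

\begin{proof}
We may assume $\epsilon\le1$. Put $N=\lfloor\epsilon^{-1/28}\rfloor$. It suffices to prove the bound $C(pN)^{-1/2}$, so we may also assume $N\ge16/p\ge16k$.

Let $\mu$ and $\nu$ be the mean and precision of $S^*$, and put $\omega^*_n=(\nu+n)/(\nu+n+1)$. Coupling a composition to the vertex of one read shows that $S$ and $S^*$ are both within $2\omega_0^*$ of the vertex law with mean $\mu$. This settles the case $\omega_0^*<2/N$. Assume from now on that $\omega^*_0\ge2/N$.

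Draw reads independently given $S$. For a word $w$, meaning a finite sequence of reads, let $M(w)=E\prod_sS_{w_s}$. Define $M^B$ in the same way from $S^B$. Wherever the denominators are positive, put
\begin{gather*}
s_i(w)=\frac{M(wi)}{M(w)},\qquad
D_{ij}(w)=\frac{s_j(wi)}{s_j(w)}=D_{ji}(w),\\
\omega(w)=\frac{\sum_{i\ne j}s_i(w)s_j(w)D_{ij}(w)}{\sum_{i\ne j}s_i(w)s_j(w)},\qquad
e(w)=\sum_{B\in\C}\sum_{i,j}\frac{|M(wij)-M^B(wij)|}{M(w)}.
\end{gather*}
Jensen's inequality gives $s_i(wi)\ge s_i(w)$, and hence $0\le\omega(w)\le1$. If $w^{(n)}$ denotes the first $n$ reads, coupling $S$ with each $S^B$ gives
\begin{equation}\label{eq:err}
E\,e(w^{(n)})\le k(n+2)\epsilon .
\end{equation}

\medskip\noindent\emph{Step 1: a read reduces all other predictions by almost the same factor.}
For $i,i'\in B$ and $j\notin B$, neutrality gives
\[
M^B(wij)\,M^B(wi')=M^B(wi'j)\,M^B(wi).
\]
If $e(w)\le1$, the same identity for $M$ holds up to $6e(w)M(w)^2$. Therefore
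\[
|D_{ij}(w)-D_{i'j}(w)|\le 6e(w)/\min_ls_l(w)^3 .
\]
By Lemma~\ref{lem:comb}(c), any two pairs are linked by fewer than $k^2/2$ such comparisons. Since $\omega(w)$ is an average of the $D_{ij}(w)$ and $3k^2\le N^2$, we obtain, for $i\ne j$,
\begin{equation}\label{eq:pair}
e(w)\le N^{-21},\quad\min_ls_l(w)\ge N^{-4}
\quad\Longrightarrow\quad |D_{ij}(w)-\omega(w)|\le\eta:=N^{-7}.
\end{equation}

\medskip\noindent\emph{Step 2: the factors follow the P\'olya rule.}
For a word of length $n\le N$, the predictions under $S^*$ satisfy
\[
s^*(wi)=\omega_n^*s^*(w)+(1-\omega_n^*)e_i,\qquad
\omega_{n+1}^*=\frac1{2-\omega_n^*},
\]
and $s_i^*(w)\ge p\omega_0^*/N\ge32N^{-3}$. Call $w$ \emph{good} if $e(w)$ and all $e(wi)$ are at most $N^{-21}$. We claim that a word of length $n\le N$ whose proper prefixes are good satisfies
\begin{equation}\label{eq:track}
|\omega(w)-\omega_n^*|\le nN^{-5},\qquad \|s(w)-s^*(w)\|\le2n^2N^{-5}.
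\end{equation}
This holds for the empty word by the choice of $S^*$.

Suppose that it holds for a good word $w$ of length $n<N$. Write $\omega=\omega(w)$, $s=s(w)$ and $\omega_i=\omega(wi)$. Then $\omega\ge1/N$ and every $s_i\ge2N^{-3}$. By (\ref{eq:pair}), every $s_j(wi)$ is at least $N^{-4}$, so (\ref{eq:pair}) also applies to each $wi$.

Take distinct $i,j,l$. The identity $s_l(wij)=s_l(wji)$ reads
\[
D_{il}(w)D_{jl}(wi)=D_{jl}(w)D_{il}(wj).
\]
Its sides are within $3\eta$ of $\omega\omega_i$ and $\omega\omega_j$, respectively. Hence $|\omega_i-\omega_j|\le6N\eta$. Since predictions sum to one, (\ref{eq:pair}) also gives
\begin{align*}
\big|s_i(wij)-\omega_i(1-\omega+\omega s_i)\big|&\le2\eta,\\
\big|s_i(wji)-1+\omega_j(1-\omega s_i)\big|&\le2\eta .
\end{align*}
The two predictions on the left are equal. Replacing $\omega_j$ by $\omega_i$ cancels $s_i$ and leaves
\[
|\omega_i(2-\omega)-1|\le4\eta+6N\eta\le N^{-5}.
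\]
The map $y\mapsto1/(2-y)$ is $1$-Lipschitz on $[0,1]$, so the first bound in (\ref{eq:track}) passes to $wi$. Also, $s(wi)$ is within $2\eta$ of $\omega s+(1-\omega)e_i$. Thus
\[
\|s(wi)-s^*(wi)\|\le2n^2N^{-5}+2nN^{-5}+2\eta\le2(n+1)^2N^{-5},
\]
which proves the claim.

\medskip\noindent\emph{Step 3: coupling the reads.}
The first prefix $w$ that is not good still satisfies (\ref{eq:track}), so all its predictions are at least $N^{-3}$. At this prefix,
\[
1\le N^{21}\Big(e(w)+N^3\sum_is_i(w)e(wi)\Big).
\]
By (\ref{eq:err}), the probability of such a prefix before time $N$ is at most
\[
2N^{25}k(N+2)\epsilon\le N^{27}\epsilon\le1/N .
\]
Coupling successive reads by (\ref{eq:track}), the first $N$ reads from $S$ and $S^*$ agree with probability at least $1-2/N$. The empirical proportions of $N$ reads are within $\sqrt{k/N}$ of the underlying composition in expected norm. Hence $W(S,S^*)\le4/N+2\sqrt{k/N}\le C(pN)^{-1/2}$.
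\end{proof}

\subsubsection*{Completing the proof}

By Lemma~\ref{lem:cells}, every node $A$ of $\T(\F)$ satisfies
\[
\delta(A)\le\min\{2,\ Cp^{-7}\epsilon^{1/2}\}\le Cp^{-1/4}\epsilon^{1/56}.
\]
Let $A$ be marked, and let $B$ belong to its component. Applying (\ref{eq:ext}) on the set $A$ to $q$ and $R_Bq$ gives $W(Y_A,R_BY_A)\le3\epsilon/p$. The set $B$ is neutral for $R_BY_A$, and passing to cell totals preserves neutrality without increasing distances. By Lemmas~\ref{lem:comb}(b) and~\ref{lem:urn}, the cell totals of $Y_A$ are within $Cp^{-1}\epsilon^{1/56}$ of their matching Dirichlet vector.

Couple these two vectors optimally, and rescale $Y_A$ within each cell to have the Dirichlet totals. In a cell of zero mass, distribute the new total uniformly. Call the result $\widehat Y_A$, and put $\widehat Y_A=Y_A$ at unmarked nodes. The map $\widehat R_A$ that resamples $A$ with $\widehat Y_A$ satisfies
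\[
W(q,\widehat R_Aq)\le\delta(A)+W(Y_A,\widehat Y_A)\le Cp^{-1}\epsilon^{1/56}.
\]
Apply these maps independently at all internal nodes, taking parents before children. Each map sets the split at its node and leaves the splits previously set unchanged, so the result has the law of $q^{\F}$. There are fewer than $K\le1/p$ maps, and none increases distances. Telescoping proves the theorem. \qed

\subsection*{A3. Proof of Theorem~\ref{thm:exact}}

If all defects vanish, let $\epsilon\to0$ in Theorem~\ref{thm:stable}. Since $q^{\F}$ does not depend on $\epsilon$, it has the law of $q$.

Conversely, factorization makes every node neutral. Any other member of $\F$ is a union of children of a marked node. Every set of coordinates is neutral for a Dirichlet vector. This follows from its representation by independent gamma variables, and is immediate in the two limiting cases. Independence of the splits then makes that member neutral for $q$. \qed

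\subsection*{A4. Proofs of the corollaries}

\emph{Corollary~\ref{cor:consensus}.} Let $\F$ consist of all clades of the given trees. A nonempty set that overlaps no clade of a binary tree is itself a clade. By A1, every node of $\T(\F)$ is therefore a common clade. Conversely, a common clade forms a component by itself. So $\T(\F)$ is the strict consensus.

A marked node has at least three children. If a consensus node has at least three children, some clade of $\T_1$ is a union of at least two of them but not all. Its component has this node as its support, so the node is marked. Apply Theorems~\ref{thm:exact} and~\ref{thm:stable}, together with (\ref{eq:six}).

\medskip\noindent\emph{Corollary~\ref{cor:dir}.} The conditions say that $\T(\F)$ has just one internal node and that it is marked, so they are sufficient. If there is just one internal node and it is unmarked, the law is unrestricted. If there is a non-root internal node $A$, give it a nonconstant Dirichlet split and make all other splits constant and positive. Then $q$ is nonconstant but $q(A)$ is a constant in $(0,1)$, which is impossible for a Dirichlet vector.

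\medskip\noindent\emph{Corollary~\ref{cor:dp}.} Exhaust the family by increasing finite connected subfamilies that contain a fixed overlapping pair, with supports $U_n$. Discard cells of zero mean. By Theorem~\ref{thm:exact}, the cell masses have the law of $P(U_n)$ times an independent Dirichlet vector with parameters $\nu_n\pi(a)$, for some $\nu_n\in[0,\infty]$. The subcomposition on the three cells of the fixed pair determines $\nu_n$, so $\nu_n$ does not depend on $n$. Now $\pi(U_n)\to1$, and every finite measurable partition can be approximated in $\pi$-measure by unions of cells. Its masses are then approximated in $L^1$, and passing to the limit gives the required Dirichlet law. \qed

\subsection*{A5. Proof of Theorem~\ref{thm:dp}}

Let $x_s$ be the count vector of sample $s$, and let $(\alpha)_n$ denote the rising factorial. Up to a factor free of parameters, the likelihood is $\prod_A\Lambda_A$, where
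\[
\Lambda_A(\alpha_c,\alpha_{c'})=\prod_s\frac{(\alpha_c)_{x_s(c)}\,(\alpha_{c'})_{x_s(c')}}{(\nu_A)_{x_s(A)}} .
\]
This is the probability of a specified sequence of choices between the children. Both children receive a read, so $\Lambda_A\le\min(\alpha_c,\alpha_{c'})/\nu_A$. Note also that $2\le K\le m$.

We first bound the parameters. The choice $\alpha_c=|c|$ satisfies all ties and has $\prod_A\Lambda_A\ge b:=(K+m)^{-m}$. Any choice with at least this score has $\alpha_c/\nu_A\ge b$ for every child $c$ of every node $A$. The parameters of the splits in one group are thus within a factor $b^{-K}$ of each other. Multiplying them by a common number preserves all imposed ties.

Put $H=2Km^2/\epsilon$. If all parameters of a group exceed $H$, scale them down until the smallest is $H$. In this range, $\log\Lambda_A$ is within $m^2/(2H)$ of its binomial limit, which does not depend on the scale. The loss is at most $m^2/H$ per node. If all are below $1/H$, scale them up until the largest is $1/H$. The derivative of $\log\Lambda_A$ in the logarithm of the scale is at least $-m\nu_A$, so the loss is at most $2m/H\le m^2/H$ per node. At a total cost of at most $\epsilon/2$, we may therefore assume
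\[
|\log\alpha_c|\le\log H+Km\log(K+m).
\]

Cover this interval by a grid of spacing $h=\epsilon/(6K^2m)$. Changing every $\log\alpha_c$ by at most $u$ changes the log-likelihood by at most $2Kmu$. Rounding to the grid thus loses at most $Kmh$, and leaves each tie valid up to $|\log(\alpha_A/\nu_A)|\le h$.

With ties relaxed in this way, the optimum on the grid is computed by setting $V_c=0$ at the leaves and
\[
V_A(\alpha)=\max_{\beta,\beta'}\Big[\log\Lambda_A(\beta,\beta')+V_c(\beta)+V_{c'}(\beta')-\gamma\,\mathbf 1\Big\{\Big|\log\frac{\alpha}{\beta+\beta'}\Big|>h\Big\}\Big],
\]
with no penalty at the root. The grid has polynomial size, so this takes polynomially many operations.

Finally, make the selected ties exact by replacing $\alpha_A$ with the current $\nu_A$, working upward from the leaves. Each logarithm changes by at most $Kh$, which loses at most $2K^2mh$. The total loss is at most $\epsilon/2+3K^2mh=\epsilon$. \qed

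\end{document}
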